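\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\newcommand{\calN}{{\mathcal N}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calT}{{\mathcal T}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\Ee}{{\rm e}}
\DeclareMathOperator{\trace}{tr}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Sliced Wasserstein Steering\\ between Gaussian Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliced optimal transport yields a feedback law for distribution steering that is built from one-dimensional problems only. Ito and Dong proved that this law carries one Gaussian measure to another in finite time, provided that the covariance does not degenerate at the terminal time. We give a short elementary proof that also removes this proviso. One application of the divergence theorem shows that $\trace(\Sigma_f^{-1}\Sigma)\trace(\Sigma^{-1}\Sigma_f)$ decreases unless the covariance $\Sigma$ is a multiple of its target $\Sigma_f$. On those multiples, the dynamics is a scalar linear equation. The argument does not use the sliced Wasserstein distance or its derivative. We also show that the accompanying energy identity needs a time weight, and we prove the weighted version.
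\end{abstract}

\section{Introduction}
Optimal transport can be read as a control problem in which a probability law is moved to a target with least effort \cite{Benamou2000,Chen2017}. The optimal controller requires a transport map in the full state space, which is expensive to compute. Sliced methods use instead the explicit maps between one-dimensional projections \cite{Pitie2007,Bonneel2015}. Averaging the resulting displacements over all directions gives the sliced Wasserstein flow \cite{Bonnotte2013}.

Ito and Dong \cite{ID1} turned this flow into a controller on a finite horizon $[0,T)$. Their main result, \cite[Theorem~1]{ID1}, states that for Gaussian marginals the mean and covariance reach their targets as $t\nearrow T$. Its proof derives a continuity equation for each projection and applies a differentiability theorem in Wasserstein space to compute the derivative of the squared sliced distance $SW_2^2$. It then argues that this derivative tends to zero, deduces that the normalized feedback matrix tends to zero, and identifies the limit by a separate lemma on stationary covariances. The covariance is \emph{assumed} to be positive definite up to and including time $T$. The sequel \cite{ID2} also starts from the derivative of $SW_2^2$. It proves positivity on $[0,T)$, allows general gains and obtains a rate, but its convergence theorem still assumes a uniform positive lower bound on the covariance. The obstacle is that $SW_2$ stays finite as the covariance becomes singular.

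Here we replace $SW_2$ by a product of two traces, which measures the conditioning of the covariance relative to the target. One pair of differential inequalities for these traces both keeps the covariance nondegenerate and identifies its limit. The proof uses only the divergence theorem and basic facts on ordinary differential equations. It needs no Wasserstein calculus, no lemma on stationary covariances, no lower estimate of a dissipation rate, and no assumption on the trajectory. If the terminal-time assumption of \cite{ID1} is kept, a few lines suffice (Remark~\ref{rem:short}).

Among related results, Cozzi and Santambrogio \cite{Cozzi2025} proved convergence of the flow to isotropic Gaussian targets by an entropy argument, and noted that it does not extend to other covariances. Thurin, Boyer and Nadjahi \cite{Thurin2026} studied a randomized discrete scheme between Gaussians. They obtained almost sure convergence, as well as eigenvalue bounds and rates for isotropic targets. For general targets the flow can fail to reach the target, even from smooth positive densities \cite{Choi2026}. We have not found the trace inequalities below in earlier work.

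Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:controller} describes the controller. Section~\ref{sec:steering} states the trace inequalities (\textbf{Proposition}~\ref{prop:trace}), the convergence theorem (\textbf{Theorem}~\ref{thm:convergence}) and a corrected energy identity (\textbf{Theorem}~\ref{thm:energy}). Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. The whole convergence proof is in Appendices~\ref{app:trace} and~\ref{app:convergence}.

\section{Preliminaries}\label{sec:prelim}
Let $\sigma$ be the uniform probability measure on the unit sphere $\calS^{n-1}\subset\bbR^n$, so that $\int\theta\theta^\top\rmd\sigma=I/n$. For a probability measure $\mu$ on $\bbR^n$, let $\mu_\theta$ be its image under $x\mapsto\theta^\top x$. With $W_2$ the quadratic Wasserstein distance, the sliced distance is given by
\[
SW_2(\mu,\nu)^2:=\int W_2(\mu_\theta,\nu_\theta)^2\,\rmd\sigma .
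\]
On the line, the increasing transport map is optimal \cite[Theorem~2.18]{Villani2003}. From $\calN(a,b^2)$ to $\calN(a_f,b_f^2)$, where $b,b_f>0$, this map is $s\mapsto a_f+(b_f/b)(s-a)$, and its cost is $(a-a_f)^2+(b-b_f)^2$.

We use the standard property of limit sets \cite[Lemma~4.1]{Khalil2002}. Suppose that a solution of a smooth autonomous differential equation stays in a compact subset of the domain for all positive times. Then it approaches the set $\Omega$ of its limit points, which is nonempty, compact and invariant. Invariance means that the solution through any point of $\Omega$ exists and lies in $\Omega$ for all real times.

\section{The Sliced Controller}\label{sec:controller}
Consider the system $\dot x=u$ with initial law $\rho_0=\calN(m_0,\Sigma_0)$ and target $\rho_f=\calN(m_f,\Sigma_f)$, where $\Sigma_0,\Sigma_f\succ0$. Let $\rho_t$ be the law of $x(t)$, and let $\calT_t^\theta$ be the optimal map from $(\rho_t)_\theta$ to $(\rho_f)_\theta$. The sliced controller is $u(t)=v(t,x(t))$ with
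\begin{equation}\label{eq:controller}
v(t,x)=\lambda(t)\int\bigl(\calT_t^\theta(\theta^\top x)-\theta^\top x\bigr)\theta\,\rmd\sigma .
\end{equation}
The gain in \cite{ID1} is $\lambda(t)=(T-t)^{-1}$. As in \cite{ID2}, we allow any continuous $\lambda:[0,T)\to[0,\infty)$ with $\int_0^T\lambda\,\rmd t=\infty$.

For $\Sigma\succ0$ and $x\ne0$, put
\[
r(x):=\sqrt{\frac{x^\top\Sigma_f x}{x^\top\Sigma x}},\qquad
A:=n\int(r(\theta)-1)\,\theta\theta^\top\rmd\sigma .
\]
The symmetric matrix $A=A(\Sigma)$ depends smoothly on $\Sigma\succ0$. If $\rho_t=\calN(m,\Sigma)$, then $\calT_t^\theta(s)=\theta^\top m_f+r(\theta)(s-\theta^\top m)$, and \eqref{eq:controller} becomes
\begin{equation}\label{eq:affine}
v(t,x)=\frac{\lambda}{n}\bigl(A(x-m)+m_f-m\bigr).
\end{equation}
The corresponding moment equations are
\begin{align}
\dot m&=\frac{\lambda}{n}(m_f-m), & m(0)&=m_0,\label{eq:mean}\\
\dot\Sigma&=\frac{\lambda}{n}(A\Sigma+\Sigma A), & \Sigma(0)&=\Sigma_0.\label{eq:cov}
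\end{align}
These are the equations that define $m(t)$ and $\Sigma(t)$ in \cite{ID1}, where $\lambda A/n$ is written $K$.

Any solution of \eqref{eq:mean}, \eqref{eq:cov} with $\Sigma(t)\succ0$ gives a solution of the closed loop. Indeed, insert it in \eqref{eq:affine} and solve $\dot x=v(t,x)$. Then $y=x-m$ satisfies $\dot y=(\lambda/n)A(\Sigma(t))y$. Hence $y(t)$ is a centered Gaussian vector, and its covariance solves the same linear initial value problem as $\Sigma(t)$. Thus $\rho_t=\calN(m(t),\Sigma(t))$, and \eqref{eq:affine} agrees with \eqref{eq:controller}. In \cite{ID1} the closed loop is assumed to have only one solution, which must then be this one. From now on, $x(t)$ denotes this solution.

\section{Steering between Gaussians}\label{sec:steering}
In this section, we state the trace inequalities and their consequences for reachability and control energy.

\subsection{Trace analysis}
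In the time variable $\tau(t):=\frac1n\int_0^t\lambda(s)\,\rmd s$, which tends to infinity as $t\nearrow T$, the covariance equation takes the autonomous form
\begin{equation}\label{eq:auto}
\Sigma'=A\Sigma+\Sigma A .
\end{equation}
Define
\[
p:=\trace(\Sigma_f^{-1}\Sigma),\quad q:=\trace(\Sigma^{-1}\Sigma_f),\quad \bar r:=\int r\,\rmd\sigma .
\]
The two matrices under the traces have positive eigenvalues, each of which is at most the trace. Therefore
\begin{equation}\label{eq:sandwich}
q^{-1}\Sigma_f\preceq\Sigma\preceq p\,\Sigma_f,\quad\text{that is,}\quad p^{-1}\le r^2\le q .
\end{equation}
The next result bounds the growth rates of $p$ and $q$ by opposite numbers. It is proved in Appendix~\ref{app:trace}.

\begin{proposition}\label{prop:trace}
Along any positive definite solution of \eqref{eq:auto},
\begin{equation}\label{eq:pq}
p'\le2(\bar r-1)\,p,\qquad q'\le-2(\bar r-1)\,q ,
\end{equation}
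and hence $(pq)'\le0$. All three inequalities are strict unless $\Sigma$ is a scalar multiple of $\Sigma_f$.
\end{proposition}

\subsection{Reachability of the target}
The following theorem contains \cite[Theorem~1]{ID1}. It is proved in Appendix~\ref{app:convergence}.

\begin{theorem}\label{thm:convergence}
For all $m_0,m_f\in\bbR^n$ and $\Sigma_0,\Sigma_f\succ0$, equations \eqref{eq:mean}, \eqref{eq:cov} have a unique solution on $[0,T)$ with $\Sigma(t)\succ0$, and
\[
\lim_{t\nearrow T}m(t)=m_f,\qquad\lim_{t\nearrow T}\Sigma(t)=\Sigma_f .
\]
Moreover, with $p_0,q_0$ the initial values of $p,q$ and $\kappa:=p_0q_0$,
\begin{equation}\label{eq:bounds}
\frac{\Sigma_f}{\max\{q_0,\kappa\}}\preceq\Sigma(t)\preceq\max\{p_0,\kappa\}\,\Sigma_f .
\end{equation}
\end{theorem}

By \eqref{eq:bounds}, the lower bound assumed in \cite[Theorem~1]{ID2} always holds, so the rate obtained there is unconditional.

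\begin{remark}\label{rem:short}
Take $\lambda=(T-t)^{-1}$, and suppose one grants the assumption of \cite{ID1} in the form that $\Sigma(t)$ is continuous and positive definite on the closed interval $[0,T]$. Then there is a still shorter proof that $S:=\Sigma(T)$ equals $\Sigma_f$. Evaluate $r$ and $A$ at $S$. By \eqref{eq:cov}, $n(T-t)\dot\Sigma(t)\to AS+SA$. This limit is zero, because $\Sigma$ is bounded and $(T-t)^{-1}$ is not integrable. Hence $\trace(ASA)=0$, so $A=0$, and
\[
0=\trace\bigl(A(\Sigma_f-S)\bigr)=n\int(r-1)^2(r+1)\,\theta^\top S\theta\,\rmd\sigma .
\]
Thus $r\equiv1$ and $S=\Sigma_f$. The last integral is the one used in \cite[Lemma~1]{ID1}. The proof of Theorem~\ref{thm:convergence} does not use this remark.
\end{remark}

\subsection{Control energy and the sliced distance}
A second result, \cite[Theorem~2]{ID1}, equates $\bbE\int_0^T\|u\|^2\rmd t$ with $\frac12SW_2(\rho_0,\rho_f)^2$. As printed, this is incorrect: Section~\ref{sec:examples} shows that the energy can be infinite. The dissipation formula of \cite{ID1} gives a weighted identity instead, and Appendix~\ref{app:energy} derives it directly.

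\begin{theorem}\label{thm:energy}
For $\lambda(t)=(T-t)^{-1}$,
\[
\bbE\!\left[\int_0^T(T-t)\|u(t)\|^2\,\rmd t\right]=\frac12SW_2(\rho_0,\rho_f)^2 .
\]
\end{theorem}

\section{Examples}\label{sec:examples}
The simulations in \cite{ID1} use
\[
\Sigma_0=\begin{bmatrix}1&0.2\\0.2&0.5\end{bmatrix},\qquad
\Sigma_f=\begin{bmatrix}0.1&0\\0&0.04\end{bmatrix}.
\]
Here $p_0=45/2$, $q_0=9/46$ and $\kappa=405/92$. Thus \eqref{eq:bounds} guarantees $0.22\,\Sigma_f\preceq\Sigma(t)\preceq22.5\,\Sigma_f$ on the whole horizon.

Next, let $\Sigma_0=\Sigma_f$, $m_0\ne m_f$ and $\lambda=(T-t)^{-1}$. Then $A\equiv0$ and
\[
u(t)=\dot m(t)=\frac{1}{nT}\Bigl(1-\frac tT\Bigr)^{\frac1n-1}(m_f-m_0).
\]
For $n\ge2$, this function is not square integrable on $[0,T)$. The weight in Theorem~\ref{thm:energy} therefore cannot be dropped.

\section{Concluding Remarks}\label{sec:conclusion}
The sliced controller steers every nondegenerate Gaussian law to every other. The product $pq$ drives the shape of the covariance to that of the target, and a scalar linear equation then fixes its size. The proof relies on the slicing measure being uniform, through the divergence theorem. It would be useful to know whether a version of \eqref{eq:pq} holds for sampled directions, since eigenvalue bounds for anisotropic targets are what the rate analysis of \cite{Thurin2026} requires.

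\appendices

\section{Proof of Proposition~\ref{prop:trace}}\label{app:trace}
For any $B\in\bbR^{n\times n}$, apply the divergence theorem on the unit ball to the field $r(x)Bx$. This field is smooth away from the origin and homogeneous of degree one, hence Lipschitz. Its divergence $r\trace B+\nabla r^\top Bx$ is constant along rays, so its mean over the ball equals its mean over the sphere. The area of the sphere is $n$ times the volume of the ball, so
\[
n\int r\,\theta^\top B\theta\,\rmd\sigma=\bar r\trace B+\int\nabla r^\top B\theta\,\rmd\sigma .
\]
(This is a spherical form of Stein's identity \cite{Stein1981}.) Subtracting $\trace B$ gives
\begin{equation}\label{eq:parts}
\trace(AB)=(\bar r-1)\trace B+\int\nabla r^\top B\theta\,\rmd\sigma .
\end{equation}

Let $M:=\Sigma_f^{-1}\Sigma$, so that $p=\trace M$ and $q=\trace M^{-1}$. Equation \eqref{eq:auto} implies $(\Sigma^{-1})'=-\Sigma^{-1}A-A\Sigma^{-1}$. Since $A$ is symmetric,
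\[
p'=2\trace(AM),\qquad q'=-2\trace(AM^{-1}).
\]
By the quotient rule, $\nabla r(\theta)$ is a positive multiple of
\[
w:=\Sigma_f\theta-r^2\Sigma\theta,\qquad\text{and}\quad w^\top\theta=0 .
\]
Multiplying $\Sigma_f^{-1}w=\theta-r^2M\theta$ and $\Sigma^{-1}w=M^{-1}\theta-r^2\theta$ by $w^\top$, we find
\begin{align*}
w^\top M\theta&=-r^{-2}\,w^\top\Sigma_f^{-1}w\le0,\\
w^\top M^{-1}\theta&=w^\top\Sigma^{-1}w\ge0 .
\end{align*}
Now \eqref{eq:parts} with $B=M$ and with $B=M^{-1}$ yields \eqref{eq:pq}. Equality in either case forces $w\equiv0$ on the sphere, by continuity. Then every $\theta$ is an eigenvector of $M$, so $M$ is a scalar matrix. \hfill$\square$

\section{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}
The mean is $m(t)=m_f+\Ee^{-\tau(t)}(m_0-m_f)$, which tends to $m_f$. For the covariance, it suffices to treat the maximal positive definite solution of \eqref{eq:auto} starting at $\Sigma_0$. Indeed, its composition with $\tau(t)$ solves \eqref{eq:cov}, and uniqueness holds because $A$ is smooth.

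By Proposition~\ref{prop:trace}, $pq\le\kappa$. Hence \eqref{eq:sandwich} and \eqref{eq:pq} give
\begin{align*}
p>\kappa\ &\Longrightarrow\ q<1\ \Longrightarrow\ \bar r<1\ \Longrightarrow\ p'<0,\\
q>\kappa\ &\Longrightarrow\ p<1\ \Longrightarrow\ \bar r>1\ \Longrightarrow\ q'<0 .
\end{align*}
Thus $p\le\max\{p_0,\kappa\}$ and $q\le\max\{q_0,\kappa\}$, and \eqref{eq:bounds} follows from \eqref{eq:sandwich}. The solution stays in a compact set of positive definite matrices, so it exists for all $\tau\ge0$.

We finish with LaSalle's argument \cite{LaSalle1960}. Since $pq$ is monotone along the solution, it is constant on the limit set $\Omega$. As $\Omega$ is invariant, $(pq)'=0$ there. By Proposition~\ref{prop:trace}, every solution in $\Omega$ therefore has the form $c(\tau)^2\Sigma_f$ with $c>0$. For such a solution $A=(c^{-1}-1)I$, and \eqref{eq:auto} reads
\[
c'=1-c,\qquad\text{so}\quad c(\tau)=1+(c(0)-1)\Ee^{-\tau}.
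\]
Because $\Omega$ is compact, $c$ stays bounded as $\tau\to-\infty$, which forces $c\equiv1$. Hence $\Omega=\{\Sigma_f\}$ and $\Sigma\to\Sigma_f$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}
By Section~\ref{sec:prelim}, the function $f(t):=SW_2(\rho_t,\rho_f)^2$ equals
\[
\frac1n\|m-m_f\|^2+\int\Bigl(\sqrt{\theta^\top\Sigma\theta}-\sqrt{\theta^\top\Sigma_f\theta}\Bigr)^2\rmd\sigma .
\]
The integrand is smooth in $(t,\theta)$, and the derivative of the integral is $\int(1-r)\,\theta^\top\dot\Sigma\theta\,\rmd\sigma=-\trace(A\dot\Sigma)/n$. By \eqref{eq:affine}--\eqref{eq:cov},
\[
\dot f=-\frac{2\lambda}{n^2}\bigl(\|m-m_f\|^2+\trace(A\Sigma A)\bigr)=-\frac2\lambda\,\bbE\|u\|^2 .
\]
Theorem~\ref{thm:convergence} gives $f(t)\to0$ as $t\nearrow T$, and integrating over $[0,T)$ proves the identity. \hfill$\square$

\end{document}
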